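\documentclass{article}
\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Bernstein inequalities and converse theorems for Banach space valued neural networks activated by algebraic sigmoids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove ordinary and fractional Bernstein inequalities on the real line for Banach space valued neural networks with one hidden layer. The activation is any bounded, nonconstant, real analytic algebraic function, for instance $x/\sqrt[2m]{1+x^{2m}}$ with any $m$. The output coefficients are unrestricted. For $n$ neurons with hidden parameters of precision $H$, the Bernstein factor is $nH^{\eps}$ for every $\eps>0$, and the factor $n$ is necessary. It follows that, for each compactly supported H\"older function, networks of polynomial precision have exactly the approximation exponent of splines with free knots. The main tool is an inequality of Tur\'an type, with nearly linear loss, for exponential sums whose coefficients are analytic near infinity.
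\end{abstract}

\section{Introduction}

Anastassiou, continuing the quantitative theory of neural network operators begun in \cite{An97}, proved in \cite{An22} ordinary and fractional Jackson inequalities for Banach space valued operators generated by the sigmoid
\begin{equation}
\varphi (x)=\frac{x}{\sqrt[2m]{1+x^{2m}}},\qquad m\in \mathbb{N}.  \label{phi}
\end{equation}
The hidden weights of these operators are fixed in advance. One would like to know what can be gained by choosing them freely, and what a given rate of approximation says about the function. This calls for a Bernstein inequality. The obstacle is cancellation: nearby neurons with very large coefficients might add up to a bounded function that oscillates much more than their number suggests.

For rational functions and for splines with free knots the converse theory is classical, see \cite{BE}, \cite{Pek}, \cite{Pet}. For translates and dilates of a general smooth function there are Jackson estimates \cite{KP}. The Bernstein inequalities for kernel and ReLU$^{k}$ networks in \cite{LMX}, \cite{MNPW}, \cite{Wa} are governed by the inverse separation of the parameters, so they are suited to quasi-uniform families. For $m=1$, recent theorems of Binyamini, Kiro, Logunov, Novikov and Zakharov \cite{BKLNZ}, Duan \cite{Du} and Oliveira \cite{Ol} show that a scalar network of $n$ neurons has $O(n)$ critical points. These use the special structure of powers of quadratics. For $m\geq 2$ the Wronskian method of \cite{BKLNZ} gives $O(n^{3})$ critical points, and hence a total variation of $O(n^{3})$ times the uniform norm. Even for the order of a single zero of a sum of square roots, Wronskians give a quadratic bound \cite{KS}.

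We obtain a nearly linear bound for all $m$, and indeed for all bounded analytic algebraic activations. Theorem \ref{bern} states that
\[
\Vert N^{(k)}(x)\Vert \leq k!\left( C_{\eps}H^{\eps}\sum_{j=1}^{n}\frac{|a_{j}|}{1+|a_{j}x+b_{j}|}\right) ^{k}\Vert N\Vert _{\infty },
\]
where $H$ measures the size and the separation of the hidden parameters. Weights written with $O(\log n)$ digits, a usual convention in this subject \cite{BGKP}, correspond to $H=n^{O(1)}$. In that range we determine the approximation exponent of every compactly supported H\"older function (Theorem \ref{equiv}). We do not remove the factor $H^{\eps}$.

The new ingredient is Theorem \ref{turan}, which extends the lower bounds of Tur\'an \cite{Tu} and Nazarov \cite{Na} from constant to variable coefficients, at a small loss in the exponent. Its proof uses a covering of H.~Cartan's type and, as with interpolation determinants \cite{La}, estimates a determinant instead of a single sum. It needs no differential equation.

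The networks considered are
\begin{equation}
N(x)=c_{0}+\sum_{j=1}^{n}c_{j}\,\sigma (a_{j}x+b_{j}),\qquad x\in \R,  \label{net}
\end{equation}
with real $a_{j}\neq 0$ and $b_{j}$, and with arbitrary coefficients $c_{j}$ in a Banach space $(X,\Vert \cdot \Vert )$. The norms $\Vert \cdot \Vert _{p}$ are taken over $\R$.

\section{Basics}

Throughout, $\sigma :\R\rightarrow \R$ is bounded, nonconstant, real analytic and algebraic. The letters $C,c$ denote positive constants that depend only on $\sigma $ and on the indicated parameters.

Let $Z$ be the finite set of nonreal poles and branch points of the algebraic function $\sigma $. For (\ref{phi}) it is $\{\zeta :\zeta ^{2m}=-1\}$. The function $\sigma $ does not continue holomorphically to the upper half plane, since by reflection it would be entire and algebraic, hence a polynomial. By the Puiseux expansions at $\pm \infty $, there is $\kappa \in (0,1)$ such that
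\begin{equation}
\sigma \text{ is holomorphic and }|\sigma (u)|\leq C\text{ for }|u-u_{0}|\leq 2\kappa (1+|u_{0}|),\ u_{0}\in \R.  \label{kappa}
\end{equation}
To the $j$th neuron we attach
\[
x_{j}=-\frac{b_{j}}{a_{j}},\quad y_{j}=\frac{1}{|a_{j}|},\quad d_{j}(x)=|x-x_{j}|+y_{j},\quad Z_{j}=\{t:a_{j}t+b_{j}\in Z\}.
\]

\begin{definition}
The network (\ref{net}) has precision $H\geq n+2$ if
\[
|x_{j}|\leq H,\qquad H^{-1}\leq y_{j}\leq H,\qquad \operatorname{dist}(Z_{j},Z_{l})\geq H^{-1}\quad (j\neq l).
\]
\end{definition}

The property persists when $H$ is increased, so in proofs we may assume that $H$ is large.

\begin{proposition}
Let $\sigma =\varphi $, and let all $a_{j},b_{j}$ be fractions with numerators and denominators at most $Q\geq 2$ in absolute value. After collecting like terms, $N$ has precision $Q^{C}$.
\end{proposition}

\begin{proof}
As $\varphi $ is odd, we may take $a_{j}>0$ and the pairs $(a_{j},b_{j})$ distinct. A common point of $Z_{j}$ and $Z_{l}$ gives $\zeta ^{\prime }=r+s\zeta $, with $\zeta ,\zeta ^{\prime }\in Z$ and rational $(r,s)\neq (0,1)$, $s>0$. Taking moduli, we find that $r\neq 0$ and that $\re\zeta $ and $\re\zeta ^{\prime }$ are rational. These roots of unity have orders divisible by $4$, so both lie in $\{i,-i\}$. Then $r=0$, a contradiction.

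Thus a difference of points of $Z_{j}$ and $Z_{l}$ is a nonzero element of $\mathbb{Q}(e^{\pi i/2m})$, whose denominator and conjugates are bounded by $Q^{C}$. Taking its norm shows that it has modulus at least $Q^{-C}$.
\end{proof}

We use several times the two constants theorem \cite{Ra}: if $u\leq 0$ is subharmonic in a domain, and $u\leq -K$ on a part of the boundary that has harmonic measure $\omega $ at $z$, then $u(z)\leq -\omega K$.

We need a way of grouping points.

\begin{lemma}
\label{groups}Let $z_{1},\dots ,z_{n}\in \mathbb{C}$ and $\lambda >0$. Let $r_{l}$ be the largest $r$ with $\#\{j:|z_{j}-z_{l}|\leq r\}\geq \lambda r$, and let $D_{l}$ be the closed disc with center $z_{l}$ and radius $r_{l}$. Then $1/\lambda \leq r_{l}\leq n/\lambda $, and the discs grow as $\lambda $ decreases. The diameters of the components of $\bigcup D_{l}$ have sum at most $6n/\lambda $, and
\begin{equation}
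\sum_{l=1}^{n}\frac{1}{\max (|z-z_{l}|,r_{l})}\leq 2\lambda (1+\log n),\qquad z\in \mathbb{C}.  \label{pot}
\end{equation}
\end{lemma}

\begin{proof}
The first two claims are clear. In each component choose disjoint discs $D_{l}$ whose triples cover it. Each chosen disc contains at least $\lambda r_{l}$ points, which gives the bound for the diameters.

Suppose that $k$ of the denominators in (\ref{pot}) are at most $r$. The disc of radius $2r>r_{l}$ about one of the corresponding points $z_{l}$ contains all $k$ of them, so $k<2\lambda r$. Hence the $k$th smallest denominator exceeds $k/(2\lambda )$.
\end{proof}

The next theorem is the basis of all that follows.

\begin{theorem}
\label{turan}Let $q\in \mathbb{N}$, $\beta \geq 0$, $\varrho \geq 4$, $H\geq n+2$. Let $|z_{j}|\leq 2$ and $|z_{j}-z_{l}|\geq 1/H$ for $j\neq l$. Let $g_{1},\dots ,g_{n}$ be holomorphic on the part $|\xi |\geq \varrho /2$ of the Riemann surface of $\xi ^{1/q}$, with
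\begin{equation}
\tfrac{1}{2}|\xi |^{\beta _{j}}\leq |g_{j}(\xi )|\leq 2|\xi |^{\beta _{j}},\qquad |\beta _{j}|\leq \beta .  \label{g}
\end{equation}
Put $F(\xi )=\sum_{j=1}^{n}c_{j}e^{z_{j}\xi }g_{j}(\xi )$, $c_{j}\in \mathbb{C}$. Then there is a point $\xi \in \lbrack \varrho ,3\varrho ]$ of the principal sheet such that
\begin{equation}
|F(\xi )|\geq \varrho ^{-nB}\max_{j}|c_{j}e^{z_{j}\xi }|,\qquad B=\exp \left( C_{q,\beta }\sqrt{\log H}\right) .  \label{tur}
\end{equation}
\end{theorem}

\begin{proof}
We may assume that all $c_{j}\neq 0$ and that $H$ is large. Put
\[
A=e^{\sqrt{\log H}},\quad \Lambda =\log (H\varrho ),\quad \varrho _{i}=2\varrho A^{i},\quad \lambda _{i}=\varrho _{i}/A,\quad k=\lceil 4\sqrt{\log H}\rceil +1.
\]
Then $\lambda _{k}\geq H^{4}$, and $\log \varrho _{i}$ and $|\log \lambda _{i}|$ are $O(\Lambda )$ for $0\leq i\leq k+2$. We start on the circle of radius $\varrho _{k}$, where the terms of $F$ are easily separated, and descend to the radius $\varrho _{0}$ while merging them.

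\textit{Step 1. The levels.} For $0\leq i\leq k$, apply Lemma \ref{groups} with $\lambda =\lambda _{i}$ to get discs $D_{l}^{i}$. The components of their union divide the indices into groups. The leader of a group is the first index $v$ in it with largest $|c_{v}|$. Let $I_{i}$ be the set of leaders. For $v\in I_{i}$, let $f_{v}^{i}$ be the sum of the terms of $F$ in the group of $v$, and let $\delta _{v}^{i}$ be the diameter of its component. Groups merge as $i$ decreases, so $I_{i-1}\subset I_{i}$. At level $k$ all groups are singletons.

For $\zeta \in \mathbb{C}^{n}$ and $\partial =d/d\xi $, define the vector
\[
\mathbf{v}(f)=\Big( \prod_{l\neq u}(\partial -\zeta _{l})f(\xi )\Big) _{u=1}^{n}\in \mathbb{C}^{n}.
\]
Let $\Delta _{i}(\zeta ,\xi )$ be the Euclidean norm of the exterior product of the vectors $\mathbf{v}(f_{v}^{i})$, $v\in I_{i}$. Then $\log \Delta _{i}$ is plurisubharmonic in $(\zeta ,\xi )$.

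Let $\E_{i}$ denote expectation when the $\zeta _{l}$ are independent and uniformly distributed in the discs $D_{l}^{i}$. Let $V_{i}(R)$ be the mean of $\E_{i}\log \Delta _{i}$ over the $q$-fold circle $|\xi |=R$. It is a convex function of $\log R$. Finally put
\[
t_{v}^{i}=\log |c_{v}|+\sum_{l=1}^{n}\E_{i}\log |z_{v}-\zeta _{l}|,\qquad e_{i}=\sum_{v\in I_{i}}t_{v}^{i}-V_{i}(\varrho _{i}).
\]
Our aim is an upper bound for $e_{0}$.

\textit{Step 2. The length of one vector.} Let $\varrho _{i}/2\leq |\xi |\leq A^{2}\varrho _{i}$ and $v\in I_{i}$. Suppose that
\begin{equation}
s_{l}\geq |z_{v}-\zeta _{l}|+1/\lambda _{i},\qquad \sum_{l}1/s_{l}\leq A\lambda _{i}/8\leq |\xi |/4.  \label{s}
\end{equation}
Write $f_{v}^{i}=e^{z_{v}\xi }h$. Expanding the product and using Cauchy's inequalities, we get
\[
\Big|\prod_{l\neq u}(\partial +z_{v}-\zeta _{l})h(\xi )\Big|\leq \Big(\prod_{l\neq u}s_{l}\Big)\sum_{r\geq 0}\frac{(|\xi |/4)^{r}}{r!}|h^{(r)}(\xi )|\leq 2\Big(\prod_{l\neq u}s_{l}\Big)\max_{|\xi ^{\prime }-\xi |\leq |\xi |/2}|h(\xi ^{\prime })|.
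\]
Therefore
\begin{equation}
\log \Vert \mathbf{v}(f_{v}^{i})\Vert \leq p_{v}^{i}:=\log |c_{v}|+\re(z_{v}\xi )+\sum_{l}\log s_{l}+2A^{3}\lambda _{i}\delta _{v}^{i}+C\Lambda .  \label{col}
\end{equation}
We take $s_{l}=|z_{v}-\zeta _{l}|+1/\lambda _{i}$ if this choice satisfies (\ref{s}). Otherwise we take $s_{l}=|z_{v}-\zeta _{l}|+n/\lambda _{i}$, which always does. Neither choice depends on $\xi $.

We have $\E_{i}|z_{v}-\zeta _{l}|^{-1}\leq 4/\max (|z_{v}-z_{l}|,r_{l})$, so (\ref{pot}) gives
\begin{equation}
\E_{i}\sum_{l}\frac{1}{\lambda _{i}|z_{v}-\zeta _{l}|}\leq 8(1+\log n).  \label{mean}
\end{equation}
The variables $Y_{l}=(1+\lambda _{i}|z_{v}-\zeta _{l}|)^{-1}$ are independent and lie in $[0,1]$. Hence $\E_{i}\exp \sum Y_{l}\leq \exp (2\sum \E_{i}Y_{l})\leq (en)^{16}$. The second choice of the $s_{l}$ thus occurs with probability at most $(en)^{16}e^{-A/8}\leq 1/n$, and it adds at most $n\log n$ to $\sum \log s_{l}$. With (\ref{mean}) this yields
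\[
0\leq \E_{i}\sum_{l}\big(\log s_{l}-\log |z_{v}-\zeta _{l}|\big)\leq C\log H.
\]
Now $\re(z_{v}\xi )$ has mean zero on circles, and $\sum_{v}\delta _{v}^{i}\leq 6n/\lambda _{i}$. Consequently, for every $I\subset I_{i}$ and every circle in the above range,
\begin{equation}
\text{the mean of }\ \E_{i}\sum_{v\in I}p_{v}^{i}\ \text{ is at most }\ \sum_{v\in I}t_{v}^{i}+\mathcal{E},\qquad \mathcal{E}:=CnA^{3}\Lambda .  \label{upper}
\end{equation}

\textit{Step 3. The top level.} Let $|\xi |=\varrho _{k}$ and $\zeta =(z_{1},\dots ,z_{n})$. Divide $\mathbf{v}(f_{v}^{k})$ by $c_{v}e^{z_{v}\xi }g_{v}(\xi )\prod_{l\neq v}(z_{v}-z_{l})$. By (\ref{g}) and the expansion used in Step 2, the result differs from the $v$th unit vector, in each entry, by at most
\[
C\sum_{r\geq 1}(2nH/\varrho _{k})^{r}\leq \frac{1}{2n}.
\]
So the determinant of the normalized vectors has modulus at least $2^{-n}$. Averaging over $\zeta $ can only increase $\log \Delta _{k}$. Also $\E_{k}\log |z_{v}-\zeta _{l}|=\log |z_{v}-z_{l}|$ for $l\neq v$, because $z_{v}\notin D_{l}^{k}$. Hence $e_{k}\leq Cn\Lambda \leq \mathcal{E}$.

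\textit{Step 4. The descent.} Replacing $f_{v}^{i}$ by $f_{v}^{i-1}$ for all $v\in I_{i-1}$ does not change the exterior product. So Hadamard's inequality gives
\[
\log \Delta _{i}\leq \log \Delta _{i-1}+\sum_{v\in I_{i}\setminus I_{i-1}}p_{v}^{i}.
\]
Disc means of a subharmonic function increase with the radius, so $\E_{i}\log \Delta _{i-1}\leq \E_{i-1}\log \Delta _{i-1}$. By (\ref{upper}),
\[
V_{i-1}(\varrho _{i})\geq \sum_{v\in I_{i-1}}t_{v}^{i}-e_{i}-\mathcal{E}.
\]
The mean of $\log |z_{v}-\zeta _{l}|$ is the same over $D_{l}^{i}$ and over $D_{l}^{i-1}$, unless $z_{v}\in D_{l}^{i-1}$. For each $l$ the latter happens for at most one $v\in I_{i-1}$, namely the leader of the group of $l$, and the increase is then at most $\log (nA)+1$. Only $n$ pairs $(v,l)$ contribute, and this is where a quadratic loss is avoided. With $T=\sum_{v\in I_{i-1}}t_{v}^{i-1}$ we obtain
\[
V_{i-1}(\varrho _{i})\geq T-e_{i}-2\mathcal{E}.
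\]
On the other hand, Hadamard's inequality and (\ref{upper}) at level $i-1$ give $V_{i-1}(\varrho _{i+1})\leq T+\mathcal{E}$. By convexity, $V_{i-1}(\varrho _{i-1})\geq 2V_{i-1}(\varrho _{i})-V_{i-1}(\varrho _{i+1})$. Thus $e_{i-1}\leq 2e_{i}+5\mathcal{E}$, and
\[
e_{0}+\mathcal{E}\leq K:=7\cdot 2^{k}\mathcal{E}.
\]

\textit{Step 5. Return to $F$.} For fixed $\zeta $, the function $u=\log \Delta _{0}-\sum_{v\in I_{0}}p_{v}^{0}$ is subharmonic and nonpositive for $\varrho \leq |\xi |\leq 3\varrho $. By Step 4 and (\ref{upper}), we can fix $\zeta $ so that $u\geq -K$ somewhere on $|\xi |=2\varrho $. Apply the two constants theorem in the $q$-fold annulus slit along $[3\varrho /2,5\varrho /2]$. It gives a point $\xi _{0}$ of this segment with $u(\xi _{0})\geq -CK$.

Any one of the functions $f_{v}^{0}$ may be replaced by $F$ without changing $\Delta _{0}$. Hence $\log \Vert \mathbf{v}(F)\Vert \geq p_{v}^{0}-CK$ at $\xi _{0}$, for every $v\in I_{0}$. By the definition of $p_{v}^{0}$,
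\[
\Vert \mathbf{v}(F)\Vert \geq e^{-CK}M,\qquad M=\max_{j}|c_{j}e^{z_{j}\xi _{0}}|.
\]
As $|\zeta _{l}|\leq 2+nA$, Cauchy's inequalities show that $|F|\geq e^{-CK}M$ somewhere in $|\xi -\xi _{0}|\leq 1$. In $|\xi -\xi _{0}|\leq 2$ we have $|F|\leq e^{C\Lambda }M$. The two constants theorem now gives $|F(\xi )|\geq e^{-CK}M$ at a point of $[\xi _{0}-1,\xi _{0}+1]$. Since $CK\leq nB\log \varrho $, this proves (\ref{tur}).
\end{proof}

We now localize this estimate for networks.

\begin{notation}
\label{nota}Let $N$ be a scalar network of precision $H$ with $\Vert N\Vert _{\infty }\leq 1$. For $x\in \R$ and $h>0$ put
\[
J(x,h)=\{j:d_{j}(x)\leq h\},\qquad G_{x,h}(t)=c_{0}+\sum_{j\notin J(x,h)}c_{j}\sigma (a_{j}t+b_{j}).
\]
By (\ref{kappa}), $G_{x,h}$ is holomorphic for $|t-x|\leq \kappa h$. With $\max \emptyset =0$, put
\[
S_{j}=\log ^{+}|c_{j}|,\qquad S(x,h)=\max_{j\in J(x,h)}S_{j},
\]
\[
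U(x,h)=\max \Big\{S(x,h),\ \max_{|t-x|\leq \kappa h}\log |G_{x,h}(t)|\Big\}.
\]
\end{notation}

For a fixed network, $U$ is a bounded function of $(x,h)$.

\begin{lemma}
\label{far}For $K\geq 2$,
\begin{equation}
U(x,h)\leq S(x,Kh)+\frac{C}{K}U(x,Kh)+C\log H.  \label{farineq}
\end{equation}
\end{lemma}

\begin{proof}
On the real line $|G_{x,Kh}|\leq 1+Cne^{S(x,Kh)}$. In each half of the disc $|t-x|<\kappa Kh$, the semicircle has harmonic measure at most $C/K$ at the points with $|t-x|\leq \kappa h$. At these points we therefore have the required bound for $\log |G_{x,Kh}|$. At the same points, $|G_{x,h}-G_{x,Kh}|\leq Cne^{S(x,Kh)}$ by (\ref{kappa}).
\end{proof}

\begin{lemma}
\label{cap}There are constants $L_{0},C_{1}$ with the following property. Let $L_{0}\leq L\leq H$, $1\leq j\leq n$, $J=J(x_{j},Ly_{j})$, and $B_{1}=\exp (C_{1}\sqrt{\log H})$. Then
\begin{equation}
S_{j}\leq \max_{l\in J,\ y_{l}\leq y_{j}/2}S_{l}+\frac{C}{L}U(x_{j},Ly_{j})+CB_{1}\,\#J.  \label{capineq}
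\end{equation}
\end{lemma}

\begin{proof}
Write $h=Ly_{j}$, $U=U(x_{j},h)$, $\nu =\#J$, and let $S^{\prime }$ be the maximum in (\ref{capineq}). Put
\[
\varrho =8U+L\nu B_{1},
\]
and let $\xi \in \lbrack \varrho ,3\varrho ]$. Consider
\[
\mathcal{K}=\Big\{w:-\frac{3}{4}<\re w<-\frac{(\im w)^{2}}{4}\Big\},\qquad t(w)=x_{j}+\frac{2i\kappa h}{3}\big(1-\sqrt{1+w}\big).
\]
On $\overline{\mathcal{K}}$ we have $|t(w)-t(w^{\prime })|\asymp h|w-w^{\prime }|$. The parabolic part of the boundary is mapped into $\R$, with $t(0)=x_{j}$, and $\mathcal{K}$ is mapped into the upper half of the disc $|t-x_{j}|<\kappa h$. Let $\mathcal{C}$ be the arc of the parabola on which $\re w\geq -1/2$, and put
\[
\sigma _{l}(w)=\sigma (a_{l}t(w)+b_{l}),\qquad T_{l}(\xi )=\int_{\mathcal{C}}\sigma _{l}(w)e^{\xi w}\,dw.
\]
Each $T_{l}(\xi )$ is $O(1)$, and so is the corresponding integral of $N$. The corresponding integral of $G_{x_{j},h}$ is $O(e^{U-\xi /2})=O(1)$, as we see by replacing $\mathcal{C}$ with its chord. Hence
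\begin{equation}
\Big|\sum_{l\in J,\ y_{l}>y_{j}/2}c_{l}T_{l}(\xi )\Big|\leq Cne^{S^{\prime }}.  \label{wide}
\end{equation}

Fix an index $l$ in this sum. Call $w\in \mathcal{K}$ marked if $t(w)\in Z_{l}$. Put $\delta =c^{\prime }y_{l}/h\geq c^{\prime }/(2L)$. The constant $c^{\prime }<10^{-3}$ is so small that the marked points are at distance at least $100\delta $ from one another and from the parabola. Let $\chi _{l}\geq -3/4$ be the least number such that $\sigma _{l}$ continues holomorphically from the parabola to $\mathcal{K}\cap \{\re w>\chi _{l}\}$. Since $\sigma $ does not continue to a half disc of large fixed radius,
\begin{equation}
\chi _{j}\geq -C/L\geq -1/4.  \label{chij}
\end{equation}

Below we move $\mathcal{C}$ to vertical segments at distance at least $c\delta $ from the marked points. On them the continuation of $\sigma _{l}$ is bounded by $L^{C}$. Near the parabola this follows from (\ref{kappa}). Elsewhere it holds because $a_{l}t(w)+b_{l}$ is $O(L)$ and stays at distance at least $c$ from $Z\cup \R$.

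If $\chi _{l}<-1/4$, we use such a segment with abscissa in $[-1/4,-1/8]$, and get $|c_{l}T_{l}(\xi )|\leq L^{C}e^{U-\xi /8}\leq L^{C}$.

If $\chi _{l}\geq -1/4$, we call $l$ active. We then choose the abscissa $\chi \in \lbrack \chi _{l}-2\delta ,\chi _{l}-\delta ]$, at distance at least $c\delta $ from the real parts of the marked points. Continue $\sigma _{l}$ to the left along horizontal lines. Join each singular point $w_{0}$ met in $\re w>\chi $ to the line $\re w=\chi $ by a horizontal slit. The slits are disjoint, their lengths lie in $[c\delta ,2\delta ]$, and at least one $w_{0}$ has real part $\chi _{l}$. Up to $O(L^{C}e^{(\chi _{l}-\delta )\xi })$, the number $T_{l}(\xi )$ is the sum of the integrals around the slits.

Let $q$ be a common multiple of the ramification indices of $\sigma $. Near $w_{0}$,
\[
\sigma _{l}(w)=\sum_{s\in q^{-1}\mathbb{Z},\ s\geq -C}\gamma _{s}\Big(\frac{w-w_{0}}{\delta }\Big)^{s},\qquad |\gamma _{s}|\leq C4^{-s}.
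\]
Let $s_{0}$ be the least exponent outside $\{0,1,2,\dots \}$ with $\gamma _{s_{0}}\neq 0$. Then $|s_{0}|\leq C$ and $|\gamma _{s_{0}}|\geq c$. Indeed, $\sigma $ has only finitely many Puiseux expansions at the points of $Z$. Our change of variable preserves $s_{0}$, and multiplies its coefficient by a power of $a_{l}t^{\prime }(w_{0})\delta $, whose modulus is comparable with $1$.

Truncate the series at $s^{\ast }=\delta \varrho /10$. The discarded part is $O(2^{-s^{\ast }})$ on the slit. For the retained part, extend both sides of the slit to $-\infty $. At distance $v$ beyond the line $\re w=\chi $ this part is $O(e^{s^{\ast }v/(2\delta )})=O(e^{\xi v/2})$, so the extension costs $O(e^{\chi \xi })$. By Hankel's formula, the extended integral equals
\[
2\pi i\,e^{w_{0}\xi }\,\xi ^{-1}\sum_{s_{0}\leq s\leq s^{\ast }}\frac{\gamma _{s}}{\Gamma (-s)}(\delta \xi )^{-s}.
\]
The last sum is a Laurent polynomial in $\xi ^{1/q}$. We have $|1/\Gamma (-s)|\leq (s+1)^{s}$ for $s\geq 0$. So, on the whole surface $|\xi |\geq \varrho /2$, the sum equals its first term times $1+O((\delta \varrho )^{-1/q})$. As $\delta \varrho \geq cB_{1}$ is large, the integral has the form $\gamma e^{w_{0}\xi }g(\xi )$, where $|\gamma |\geq L^{-C}$ and $g$ satisfies (\ref{g}).

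Let $F$ be the sum of the terms $c_{l}\gamma e^{w_{0}\xi }g(\xi )$ over all active $l$ and all their slits. Let $M(\xi )$ be the maximum of $|c_{l}|e^{\chi _{l}\xi }$ over the active $l$. From (\ref{wide}) and the above estimates,
\begin{equation}
|F(\xi )|\leq H^{C}\big(e^{S^{\prime }}+e^{-c\varrho /L}M(\xi )\big),\qquad \varrho \leq \xi \leq 3\varrho .  \label{Fup}
\end{equation}
The sum $F$ has at most $C\nu $ terms, and its exponents $w_{0}$ are $H^{-4}$-separated and bounded by $2$. By Theorem \ref{turan}, $|F(\xi )|\geq \varrho ^{-\nu B}M(\xi )$ at some $\xi \in \lbrack \varrho ,3\varrho ]$, where $B=\exp (C\sqrt{\log H})$.

If $C_{1}$ is large, then $2H^{C}\varrho ^{\nu B}\leq e^{c\varrho /L}$ for every $\varrho \geq L\nu B_{1}$. So the last term of (\ref{Fup}) can be absorbed, and $M(\xi )\leq e^{S^{\prime }+c\varrho /L}$. By (\ref{chij}), $M(\xi )\geq |c_{j}|e^{-C\varrho /L}$. Hence $S_{j}\leq S^{\prime }+C\varrho /L$, which is (\ref{capineq}).
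\end{proof}

\section{Main Results}

We begin with the pointwise Bernstein inequality.

\begin{theorem}
\label{bern}For every $\eps>0$ there is $C_{\eps}\geq 1$, independent of $X$, such that every $X$-valued network (\ref{net}) of precision $H$ satisfies

i)
\begin{equation}
\Vert c_{j}\Vert \leq \exp (C_{\eps}nH^{\eps})\,\Vert N\Vert _{\infty },\qquad 1\leq j\leq n,  \label{coef}
\end{equation}

ii) for all $x\in \R$ and $k\in \mathbb{N}$,
\begin{equation}
\Vert N^{(k)}(x)\Vert \leq k!\,W(x)^{k}\Vert N\Vert _{\infty },\qquad W(x)=C_{\eps}H^{\eps}\sum_{j=1}^{n}\frac{|a_{j}|}{1+|a_{j}x+b_{j}|}.  \label{bernineq}
\end{equation}
\end{theorem}

\begin{proof}
Composition with a linear functional leaves the hidden parameters unchanged. By the Hahn--Banach theorem we may therefore work in the setting of Notation \ref{nota}. Let $\eps<1$ and put
\[
\mu (x,h)=1+\sum_{l=1}^{n}\Big(\frac{h}{h+d_{l}(x)}\Big)^{1-\eps},\qquad \Theta =\log H+\max_{j}\frac{S_{j}}{\mu (x_{j},y_{j})}.
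\]
The function $\mu $ increases with $h$, and $\#J(x,h)\leq 2\mu (x,h)$. Moreover
\begin{equation}
\mu (x,Kh)\leq K^{1-\eps}\mu (x,h)\ \ (K\geq 1),\qquad \mu (x^{\prime },h)\leq 2\mu (x,h)\ \ (|x-x^{\prime }|\leq h).  \label{mu}
\end{equation}
Hence $S(x,h)\leq 2\Theta \mu (x,h)$. Choose $K$ with $CK^{-\eps}\leq 1/2$ and iterate (\ref{farineq}). Since $U$ is bounded, we obtain
\begin{equation}
U(x,h)\leq C_{\eps}\Theta \,\mu (x,h).  \label{U}
\end{equation}

Next apply (\ref{capineq}) to $j$, then to an index attaining the maximum there, and so on. The width $y_{l}$ is at least halved each time, so the chain ends after at most $C\log H$ steps. Every index $l$ in it has $y_{l}\leq y_{j}$ and $|x_{l}-x_{j}|\leq 2Ly_{j}$. So (\ref{mu}) gives $\mu (x_{l},Ly_{l})\leq 4L^{1-\eps}\mu (x_{j},y_{j})$. Adding the inequalities and using (\ref{U}), we find
\[
S_{j}\leq C_{\eps}\log H\,\big(\Theta L^{-\eps}+B_{1}L\big)\,\mu (x_{j},y_{j}).
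\]
Take $L=(2C_{\eps}\log H)^{1/\eps}$, which is admissible for large $H$. The term containing $\Theta $ is absorbed, and
\[
\Theta \leq C_{\eps}B_{1}L\log H\leq C_{\eps}H^{\eps}.
\]
As $\mu \leq n+1$, this proves i).

For ii), let $h=\frac{1}{2}\min_{l}d_{l}(x)$. Then $J(x,h)$ is empty and $G_{x,h}=N$. Also $d_{l}(x)\leq 2h+3H\leq 8H^{2}h$ for all $l$. So (\ref{U}) shows that, for $|t-x|\leq \kappa h$,
\[
\log |N(t)|\leq V:=C_{\eps}H^{3\eps}h\sum_{l}\frac{1}{d_{l}(x)},
\]
where we may assume $V\geq 1$. On the real diameter $|N|\leq 1$. By the two constants theorem, $|N(t)|\leq e$ for $|t-x|\leq ch/V$. Cauchy's inequalities give (\ref{bernineq}) with $3\eps$ in place of $\eps$.
\end{proof}

We write $D_{\ast a}^{\alpha }$ and $D_{b-}^{\alpha }$ for the left and right Caputo--Bochner derivatives, as in \cite{An22}. We derive

\begin{corollary}
\label{frac}Let $N$ be as in Theorem \ref{bern}, $[a,b]\subset \lbrack -H,H]$, $k\in \mathbb{N}$, $0<\alpha <1$. Then

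i)
\begin{equation}
\Big(\int_{a}^{b}\Vert N^{(k)}(x)\Vert ^{1/k}dx\Big)^{k}\leq C_{\eps,k}\,(nH^{\eps})^{k}\Vert N\Vert _{\infty },  \label{int}
\end{equation}

ii)
\begin{equation}
\Big(\int_{a}^{b}\Vert D_{\ast a}^{\alpha }N(x)\Vert ^{1/\alpha }dx\Big)^{\alpha }\leq C_{\eps,\alpha }\,(nH^{\eps})^{\alpha }\Vert N\Vert _{\infty },
\end{equation}
and the same holds for $D_{b-}^{\alpha }N$.
\end{corollary}

\begin{proof}
We have $\int_{-H}^{H}dx/d_{j}(x)\leq C\log H$. Using Theorem \ref{bern} with $\eps/2$, we get
\begin{equation}
\int_{a}^{b}W(x)\,dx\leq C_{\eps}nH^{\eps},  \label{intW}
\end{equation}
which proves i). By Taylor's series, $\Vert N(x)-N(t)\Vert \leq 4\min (1,W(x)|x-t|)\Vert N\Vert _{\infty }$. Integration by parts gives
\[
\Gamma (1-\alpha )D_{\ast a}^{\alpha }N(x)=\frac{N(x)-N(a)}{(x-a)^{\alpha }}+\alpha \int_{a}^{x}\frac{N(x)-N(t)}{(x-t)^{1+\alpha }}\,dt.
\]
So $\Vert D_{\ast a}^{\alpha }N(x)\Vert \leq C_{\alpha }W(x)^{\alpha }\Vert N\Vert _{\infty }$, and ii) follows. The right derivative is treated in the same way.
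\end{proof}

\begin{remark}
The networks $\sum_{j=1}^{n}(-1)^{j}\varphi (n^{2}x-nj)$ are uniformly bounded, have precision $n^{C}$, and have variation at least $cn$ on $[0,2]$. So the factor $n$ in (\ref{int}) cannot be lowered, already for $k=1$.
\end{remark}

Let $E_{M,r}(f)_{p}$ be the error of best approximation of $f$ in $L_{p}([a,b],X)$ by piecewise polynomials of degree less than $r$ with at most $M$ pieces, the knots being free. Here is the converse theorem.

\begin{theorem}
\label{conv}Let $1\leq p\leq \infty $ and $f\in L_{p}(\R,X)$. Let $N$ have $n$ neurons and precision $H$, and let $[a,b]\subset \lbrack -H,H]$. Then, for all $M,r\in \mathbb{N}$ and $\eps>0$,
\begin{equation}
E_{M,r}(f)_{p}\leq \Vert f-N\Vert _{p}+C_{\eps,r}\,H^{4/p}\Big(\frac{nH^{\eps}}{M}\Big)^{r}\Vert N\Vert _{p}.  \label{convineq}
\end{equation}
\end{theorem}

\begin{proof}
By (\ref{bernineq}), $\Vert N^{\prime }\Vert _{\infty }\leq CH^{3}\Vert N\Vert _{\infty }$. So $\Vert N(x)\Vert \geq \Vert N\Vert _{\infty }/2$ on an interval of length $cH^{-3}$, and $\Vert N\Vert _{\infty }\leq CH^{3/p}\Vert N\Vert _{p}$.

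Let $0<\eta \leq 1/2$, and divide $[a,b]$ by the points $t_{0}=a$, $t_{i+1}=t_{i}+\eta /W(t_{i})$. Since $1/W\leq d_{j}$ for every $j$, we have $W\geq \frac{2}{3}W(t_{i})$ on $[t_{i},t_{i+1}]$. By (\ref{intW}) there are at most $C_{\eps}nH^{\eps}/\eta $ intervals. On each of them the Taylor polynomial of degree $r-1$ at $t_{i}$ differs from $N$ by at most $2\eta ^{r}\Vert N\Vert _{\infty }$.

Take $\eta =C_{\eps}nH^{\eps}/M$ if this number is at most $1/2$. Otherwise approximate $N$ by zero. In both cases (\ref{convineq}) follows.
\end{proof}

We also need a direct theorem. Results of this kind are known \cite{KP}. We give a proof, based on Calder\'on's reproducing formula, that keeps track of the precision.

\begin{proposition}
\label{direct}Let $1<p\leq \infty $, and let $f:\R\rightarrow X$ be H\"older continuous and vanish outside $[a,b]$. Suppose that $E_{M,r}(f)_{p}=O(M^{-\gamma })$, $\gamma >0$. Then there are networks $N$ with $O(M\log ^{3}M)$ neurons and precision $M^{O(1)}$ such that $\Vert f-N\Vert _{p}=O(M^{-\gamma })$.
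\end{proposition}

\begin{proof}
Let $\psi $ be the third difference of $\sigma $ with step $1$. It is not zero, because $\sigma $ is bounded and not periodic. By (\ref{kappa}), $|\psi (u)|\leq C(1+|u|)^{-3}$ for $|\im u|\leq c(1+|\re u|)$.

The function $u\mapsto \int \psi (t)\log |t+u|\,dt$ is not a polynomial, since its derivative is, up to a reflection and a constant factor, the Hilbert transform of $\psi $. So there is $\eta \in C_{c}^{\infty }(\R)$, orthogonal to the polynomials of degree less than $r$, with $\int (\psi \ast \eta )(t)\log |t|\,dt=-1/2$. Put
\[
\theta (t)=(\psi \ast \eta )(t)+(\psi \ast \eta )(-t),\qquad G(t)=\frac{1}{t}\int_{0}^{t}\theta (u)\,du,
\]
and write $G_{y}(t)=G(t/y)/y$, and likewise for other functions. Then $|G(t)|\leq C(1+|t|)^{-3}$ and $\int G=1$. Since $-y\,\partial _{y}G_{y}=\theta _{y}$, we have
\[
P:=G_{\delta }-G_{1/\delta }=\int_{\delta }^{1/\delta }\theta _{y}\,\frac{dy}{y}.
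\]

Let $s$ be a nearly best piecewise polynomial for $f$, extended by zero. We have $\Vert P\Vert _{1}\leq C$ and $\Vert f-P\ast f\Vert _{p}=O(\delta ^{c})$, with $c>0$ depending on $f$ and $p$. So $\Vert f-P\ast s\Vert _{p}=O(M^{-\gamma })$ when $\delta $ is a suitable negative power of $M$.

The function $P\ast s$ is an integral of the functions $\psi (\pm (t-x)/y)$ against $X$-valued densities in $(x,y)$ of total mass $M^{O(1)}$. By the vanishing moments of $\eta $, these densities are supported where $\delta \leq y\leq 1/\delta $ and $x$ is within $Cy$ of a knot of $s$. Cover this set by $O(M\log M)$ squares whose sides are a small fixed fraction of their heights.

On the square with center $(x^{\prime },y^{\prime })$, the function $\psi (\pm (t-x)/y)$ continues holomorphically in $(x,y)$ to a bidisc of radius four times the side. There it is bounded by $C(1+|t-x^{\prime }|/y^{\prime })^{-3}$. Interpolate it in $(x,y)$ at $k\times k$ Chebyshev nodes, where $k$ is a large multiple of $\log M$. This replaces $P\ast s$, with error $O(M^{-\gamma })$, by a network with $O(M\log ^{3}M)$ neurons. Its coefficients, centers, widths and inverse widths are $M^{O(1)}$.

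Finally, $\sigma ^{\prime }\in L_{1}\cap L_{\infty }$. So, for large $A$, moving each center by at most $M^{-A}$ changes the network by $O(M^{-\gamma })$ in $L_{p}$. Moving them one after another, we can make the sets $Z_{j}$ at least $M^{-A-2}$ apart when $M$ is large.
\end{proof}

We can now identify the approximation exponent.

\begin{theorem}
\label{equiv}Let $1<p\leq \infty $ and $\alpha >0$. Let $f:\R\rightarrow X$ be H\"older continuous of some positive order and vanish outside $[a,b]$. The following are equivalent.

i) For every $\gamma \in (0,\alpha )$ there are $A>0$ and networks $N_{n}$, with at most $n$ neurons and precision $n^{A}$, such that $\Vert f-N_{n}\Vert _{p}=O(n^{-\gamma })$.

ii) For every $\gamma \in (0,\alpha )$ there is $r$ such that $E_{M,r}(f)_{p}=O(M^{-\gamma })$.

\noindent When $X=\R$ and $p<\infty $, they are also equivalent to

iii) $f$ belongs to the Besov space $B_{\tau ,\tau }^{\gamma }[a,b]$, $1/\tau =\gamma +1/p$, for every $\gamma \in (0,\alpha )$.

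\noindent In particular, i) does not depend on $\sigma $, and so it does not depend on $m$ in (\ref{phi}).
\end{theorem}

\begin{proof}
Assume i), and let $\vartheta >0$. Apply (\ref{convineq}) with $H=n^{A}$, $\eps=\vartheta /(2A)$ and $M=\lceil n^{1+\vartheta }\rceil $. The last term there is $O(n^{4A-r\vartheta /2})$. For large $r$, monotonicity in $M$ gives $E_{M,r}(f)_{p}=O(M^{-\gamma /(1+\vartheta )})$ for all $M$. This proves ii). The reverse implication is Proposition \ref{direct}.

For iii) we use the characterization of free knot spline approximation (\cite{Pet}; \cite{DL}, Chapter 12). It states that, for $0<\gamma <r$ and $p<\infty $, one has $f\in B_{\tau ,\tau }^{\gamma }[a,b]$ if and only if $\sum_{M}(M^{\gamma }E_{M,r}(f)_{p})^{\tau }/M<\infty $.
\end{proof}

We close with the operators of \cite{An22},
\[
\overline{A_{n}}(f,x)=\sum_{k}f(k/n)\,\Phi (nx-k),\qquad \Phi (x)=\tfrac{1}{4}[\varphi (x+1)-\varphi (x-1)].
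\]
For compactly supported $f$ they are networks with $O(n)$ neurons and integer weights of size $O(n)$. Since $\sum_{k}\Phi (x-k)=1$ and $\Phi (x)=O(|x|^{-2m-1})$, their error is $O(n^{-\alpha })$ when $f$ is H\"older continuous of order $\alpha <1$. For a uniformly rough function, such as a Weierstrass function times a smooth cutoff, no choice of weights of polynomial precision improves this exponent.

\begin{corollary}
Let $0<\alpha <1$, and let $f:\R\rightarrow X$ be compactly supported and H\"older continuous of order $\alpha $. Suppose that its oscillation on every subinterval $I$ of some interval $[a,b]$ is at least $c|I|^{\alpha }$. Then every network with $n$ neurons and precision $H$ satisfies
\begin{equation}
\Vert f-N\Vert _{\infty }\geq c_{\eps,f}\,(nH^{\eps})^{-\alpha }.
\end{equation}
\end{corollary}

\begin{proof}
We may assume that $\eps<1$, that $H$ is large, and that $\Vert N\Vert _{\infty }\leq 2\Vert f\Vert _{\infty }$. Suppose that a piecewise polynomial of degree less than $r$ with $M$ pieces approximates $f$ on $[a,b]$ within $E$. It is a single polynomial on an interval of length $(b-a)/M$, where its oscillation is $O(M^{-\alpha }+E)$.

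By Markov's inequality, its oscillation on a subinterval of relative length $\vartheta $ is at most $C_{r,f}\,\vartheta (M^{-\alpha }+E)$. The oscillation of $f$ there is at least $c\,\vartheta ^{\alpha }M^{-\alpha }$. Taking $\vartheta $ small, we get $E_{M,r}(f)_{\infty }\geq c_{r,f}M^{-\alpha }$.

Now use (\ref{convineq}) with $\eps/2$ in place of $\eps$, $M=\lceil nH^{\eps}\rceil $ and $r\geq 6/\eps$. Its last term is $O(H^{-3})$, which is negligible compared with $M^{-\alpha }$.
\end{proof}

\begin{remark}
The factor $H^{\eps}$ comes from a loss at each of the scales between $1/H$ and $H$. Whether (\ref{int}) holds for $m\geq 2$ with no dependence on $H$ is left open. The proof also uses the norm of $N$ on the whole line, and it does not cover networks that are controlled only on a compact interval.
\end{remark}

\end{document}
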